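# A SHORT CONVERGENCE PROOF FOR A TRUST REGION ALGORITHM IN CONSTRAINED NONSMOOTH OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained convergence proof for the trust region algorithm of Yang and Li on a closed convex set. It covers both of their theorems, in which the level set is bounded and the curvature bounds are either bounded or of at most linear growth. To conclude that accumulation points are critical, we need a closedness property that the original proof also uses. A counterexample shows that this conclusion can fail under the printed hypotheses alone. We derive the property from those hypotheses when, for instance, the feasible set is polyhedral or the iteration function is continuous in the step.

*Key words:* Trust region method, Iteration function, Convex constraints, Unbounded model Hessians, Global convergence.

## 1. Introduction

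Trust region methods can converge even when their model Hessians grow linearly with the iteration number. M.J.D. Powell [1] proved this for smooth functions, and Y. Yuan [2] for composite nonsmooth functions. L. Qi and J. Sun [3] treated locally Lipschitzian functions by means of iteration functions, and J.M. Martínez and A.C. Moretti [4] added linear constraints. Y.F. Yang and D.H. Li [5] then studied the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega, \tag{1}$$

with $\Omega\subseteq R^n$ closed and convex and $f$ locally Lipschitzian on $\Omega$. Their algorithm uses matrices $B_k$ and bounds $M_k\ge\|B_k\|$. For a bounded level set, and under Assumptions A1–A4 below, they state that every accumulation point is critical if $M_k=O(1)$, and that at least one is critical in the case of linear growth.

The two cases have separate proofs in [5]. The first distinguishes finitely from infinitely many successful steps and proves convergence of the iterates by induction. The second combines an inductive lower bound on the radius with a summation lemma of Powell, quoted from [2]. The recent analysis of J. Rieussec and F. Bastin [6, Lemma 3.3] quotes the same lemma. M.N. Dao et al. [7, Section 3.2], following Y. Diouane et al. [8], obtain complexity bounds by dividing the iterations according to the proportion of earlier successes and estimating two series.

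Our proof counts the successful steps between iterations $N$ and $2N$, and then examines the record minima of $k\Delta_k$, where $\Delta_k$ is the radius. The bounded case follows by means of one monotone quantity. No summation lemma, acceptance threshold or case distinction on the number of successes is needed, and the accuracy of the model is used only once.

The ingredients are classical. Lemma 1 is a Cauchy decrease estimate, as in [5, Lemma 4]. Comparing the radius with $1/M_k$ and counting expansions against contractions go back to [1]; see also [9, Lemma 2.3.1]. Our count is the familiar proof that a set of positive integers with a finite sum of reciprocals has density zero. Bounding the distance travelled by the decrease of $f$ is the standard way to pass from one accumulation point to all of them [10, Theorem 6.4.6], and we arrange it as a capture argument in the spirit of [11].

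The statements in [5] need one correction. Their proofs infer from A4 that the criticality measure stays away from zero near a noncritical point. We call this property A4′. For a general convex set the inference is invalid, and **under A1–A4 alone the assertions about critical points are false** (Example 1). We prove the limit formula of [5, Theorem 2] from A1–A3 only, and both assertions about critical points from A1–A3 and A4′. Lemma 2 shows that A4 does imply A4′ in the usual situations, and gives a conclusion that holds without further hypotheses.

Section 2 recalls the algorithm and its assumptions and proves two lemmas. Section 3 contains the convergence proofs and the counterexample.

## 2. Algorithm and Basic Assumptions

We use the Euclidean norm, and call a step $s$ *feasible at* $x\in\Omega$ if $x+s\in\Omega$. The iteration function $\varphi:\Omega\times R^n\to R$ satisfies the following conditions at each $x\in\Omega$.

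**A1.** $\varphi(x,\cdot)$ is lower semicontinuous and $\varphi(x,0)=0$.

**A2.** $\varphi(x,ts)\le t\varphi(x,s)$ for feasible $s$ and $0\le t\le1$.

**Definition 1.** *A point $x\in\Omega$ is critical if*

$$m(x,\Delta,M)=\min\{\varphi(x,s)+\tfrac12M\|s\|^2:\ x+s\in\Omega,\ \|s\|\le\Delta\}$$

*vanishes for some $\Delta>0$ and $M\ge0$.*

Equivalently, $\varphi(x,s)\ge0$ for every feasible $s$. Indeed, if $\varphi(x,s)<0$, then A2 gives $\varphi(x,ts)+\frac12M\|ts\|^2<0$ for all small $t>0$.

As in [5], we assume throughout that $x_0\in\Omega$ and that $L_0=\{x\in\Omega:f(x)\le f(x_0)\}$ is bounded, hence compact. The initial radius $\Delta_0$ is the diameter of a bounded open set containing $L_0$. The constants satisfy $0<c_0\le1$, $0<c_2\le c_1<1$ and $0<c_3<1<c_4$.

**Algorithm 1** ([5]). For $k=0,1,\dots$:

*Step 0.* Select a symmetric matrix $B_k$ and a number $M_k\ge\|B_k\|$.

*Step 1.* Let $s_k^Q$ minimize $Q_k(s)=\varphi(x_k,s)+\frac12M_k\|s\|^2$ over the feasible steps with $\|s\|\le\Delta_k$. Stop if $Q_k(s_k^Q)=0$.

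*Step 2.* Find a feasible $s_k$ with $\|s_k\|\le\Delta_k$ whose predicted decrease satisfies

$$p_k:=-\varphi(x_k,s_k)-\tfrac12s_k^TB_ks_k\ \ge\ -c_0Q_k(s_k^Q). \tag{2}$$

*Step 3.* Put $r_k=(f(x_k)-f(x_k+s_k))/p_k$ and

$$(x_{k+1},\Delta_{k+1})=\begin{cases}(x_k,\ c_3\Delta_k),& r_k\le c_2,\\ (x_k+s_k,\ \Delta_k),& c_2<r_k\le c_1,\\ (x_k+s_k,\ \min\{c_4\Delta_k,\Delta_0\}),& r_k>c_1.\end{cases} \tag{3}$$

The algorithm can stop only at a critical point, so we consider an infinite run. Then $p_k>0$, the iterates lie in $L_0$, and $f(x_k)$ is nonincreasing and convergent. Iteration $k$ is *successful* if $r_k>c_2$. We always have $\Delta_k\le\Delta_0$, so the radius decreases only at unsuccessful iterations.

Fix $\bar\Delta\in(0,\Delta_0]$, as in [5, Section 3], and define the criticality measure

$$\chi(x)=-m(x,\bar\Delta,0)\ge0 .$$

**Lemma 1.** *Assume A1 and A2. For each $\varepsilon>0$ there is $c>0$ such that*

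$$p_k\ge c\min\{\Delta_k,1/\mu\}$$

*whenever $\chi(x_k)\ge\varepsilon$, $\mu>0$ and $\mu\ge M_k$.*

*Proof.* Take $v$ feasible at $x_k$ with $\|v\|\le\Delta_0$ and $\varphi(x_k,v)\le-\varepsilon$. Put $\gamma=\min\{1,\varepsilon/\Delta_0\}$ and $\tau=\gamma\min\{\Delta_k,1/\mu\}$. The step $(\tau/\Delta_0)v$ is feasible and has length at most $\tau\le\Delta_k$. By A2,

$$Q_k(s_k^Q)\le-\gamma\tau+\tfrac12\mu\tau^2\le-\tfrac12\gamma\tau .$$

By (2), we may take $c=c_0\gamma^2/2$. ∎

The remaining hypotheses of the theorems in [5] are as follows.

**A3.** Along any subsequence on which $x_k$ converges and $s_k\to0$,

$$f(x_k+s_k)-f(x_k)\le\varphi(x_k,s_k)+o(\|s_k\|).$$

**A4.** $\varphi(\cdot,s)$ is upper semicontinuous for each $s$ with $\|s\|\le\bar\Delta$.

In [5], A4 serves only to supply the next property; see the proofs of Lemma 5 and of Theorems 1 and 2 there.

**A4′.** If $y_j\to y$ in $\Omega$ and $\chi(y_j)\to0$, then $y$ is critical.

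The difficulty in deriving A4′ from A4 is that a step feasible at $y$ need not be feasible at $y_j$. The next lemma addresses this gap and is independent of the convergence proofs. Write $f^+(x;s)=\limsup_{t\downarrow0}(f(x+ts)-f(x))/t$, and call $x$ *Dini stationary* if $f^+(x;s)\ge0$ for all feasible $s$. Yang and Li relate criticality to stationarity through one further assumption.

**A0.** There is $\theta>0$ such that $\liminf_{t\downarrow0}\varphi(x,ts)/t\le\theta f^+(x;s)$ for all $x\in\Omega$ and feasible $s$.

**Lemma 2.** *Assume A1, A2 and A4, and let $y_j\to y$ in $\Omega$ with $\chi(y_j)\to0$. Then*

$$\varphi(y,s)\ge0\quad\text{whenever } y+s\in\operatorname{ri}\Omega, \tag{4}$$

*where $\operatorname{ri}$ denotes the relative interior. If A0 holds, then $y$ is Dini stationary. Moreover, A4′ holds in each of the following cases:*

(a) *$\Omega$ is a polyhedron, possibly $R^n$;*

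(b) *$\varphi(x,\cdot)$ is continuous (for example, convex) for every $x\in\Omega$;*

(c) *A0 holds, and the estimate in A3 holds at every fixed $x\in\Omega$, that is, $f(x+s)-f(x)\le\varphi(x,s)+o(\|s\|)$ for feasible $s\to0$.*

*Proof.* Suppose that $s$ is feasible at $y$, and at $y_j$ for all large $j$. Choose $t\in(0,1]$ with $\|ts\|\le\bar\Delta$. By A2 and A4,

$$t\varphi(y,s)\ge\varphi(y,ts)\ge\limsup_j\varphi(y_j,ts)\ge-\lim_j\chi(y_j)=0. \tag{5}$$

This applies when $y+s\in\operatorname{ri}\Omega$, because $y_j+s$ lies in the affine hull of $\Omega$ and tends to $y+s$. Hence (4) holds. Case (b) follows since $\operatorname{ri}\Omega$ is dense in $\Omega$.

In case (a), let $s$ be feasible at $y$ and let $a^Tx\le\beta$ be one of the finitely many constraints. If $a^Ts\le0$, it holds at $y_j+s/2$. If $a^Ts>0$, it is strict at $y+s/2$ and so holds at $y_j+s/2$ for large $j$. Thus (5) applies to $s/2$, and $\varphi(y,s)\ge2\varphi(y,s/2)\ge0$.

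Finally, assume A0. If $y+s\in\operatorname{ri}\Omega$, then $y+ts\in\operatorname{ri}\Omega$ for $0<t\le1$, so (4) gives $f^+(y;s)\ge0$. Since $f$ is locally Lipschitzian, $f^+(y;\cdot)$ is Lipschitzian on $\Omega-y$, and the inequality extends to all feasible $s$. In case (c), A2 then gives $\varphi(y,s)\ge\limsup_{t\downarrow0}\varphi(y,ts)/t\ge f^+(y;s)\ge0$. ∎

## 3. Convergence Analysis

In both theorems, $M$ is a positive constant.

**Theorem 1.** *Assume A1–A3, and let $M_k\le M$ for all $k$. Then each accumulation point of $\{x_k\}$ is the limit of a subsequence along which $\chi(x_k)\to0$. In particular, under A4′ every accumulation point is critical.*

**Theorem 2.** *Assume A1–A3, and let $M_k\le Mk$ for all $k\ge1$. Then $\liminf_k\chi(x_k)=0$, that is,*

$$\limsup_{k\to\infty}m(x_k,\bar\Delta,0)=0 .$$

*In particular, under A4′ some accumulation point is critical.*

We prove the second theorem and deduce the first from it.

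*Proof of Theorem 2.* Suppose that $\liminf_k\chi(x_k)>0$. By Lemma 1 with $\mu=Mk$, there is $c>0$ such that

$$p_k\ge c\min\{\Delta_k,1/k\}\quad\text{for all large }k. \tag{6}$$

Let $\eta=\inf_{k\ge1}k\Delta_k$.

Suppose first that $\eta>0$. By (6), each successful iteration with $k$ large lowers $f$ by at least $b/k$, where $b=c_2c\min\{\eta,1\}$. Let $n_N$ be the number of successful $k$ with $N\le k<2N$. For large $N$, this bound and (3) give

$$\frac{b\,n_N}{2N}\le f(x_N)-f(x_{2N}),\qquad \frac{\eta}{2N}\le\Delta_{2N}\le c_4^{\,n_N}c_3^{\,N-n_N}\Delta_0 .$$

The first relation shows that $n_N/N\to0$. Taking $N$-th roots in the second and letting $N\to\infty$ gives $1\le c_3$, which is false.

Hence $\eta=0$. The positive sequence $k\Delta_k$ therefore has infinitely many strict record minima, and they tend to zero. Let $K$ be the set of $k\ge1$ for which $(k+1)\Delta_{k+1}$ is such a record. For $k\in K$ the radius decreases, so $r_k\le c_2$ and $k\Delta_k=k\Delta_{k+1}/c_3$. Thus $k\Delta_k\to0$ along $K$, and in particular $s_k\to0$.

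Pass to a subsequence of $K$ on which $x_k$ converges. For its large indices, (6), the inequality $r_k\le c_2$ and A3 give in turn

$$\begin{aligned}(1-c_2)c\,\Delta_k&\le(1-c_2)p_k\\ &\le f(x_k+s_k)-f(x_k)+p_k\\ &\le o(\Delta_k)+\tfrac12Mk\Delta_k^2=o(\Delta_k).\end{aligned}$$

This is a contradiction. The last assertion of the theorem follows from the compactness of $L_0$. ∎

*Proof of Theorem 1.* Let $\bar x$ be an accumulation point, so that $f(x_k)\downarrow f(\bar x)$. If the required subsequence does not exist, there is $\varepsilon>0$ such that, for all large $k$,

$$\|x_k-\bar x\|<\varepsilon\ \Longrightarrow\ \chi(x_k)\ge\varepsilon. \tag{7}$$

By Lemma 1 with $\mu=M$, and since $\|s_k\|\le\Delta_k\le\Delta_0$, there is $b>0$ such that

$$f(x_k)-f(x_{k+1})\ge b\|x_{k+1}-x_k\|$$

for all large $k$ with $\|x_k-\bar x\|<\varepsilon$. (Both sides vanish at unsuccessful iterations.) Put

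$$W_k=\|x_k-\bar x\|+\frac{f(x_k)-f(\bar x)}{b}\ \ge\ \|x_k-\bar x\| .$$

By the triangle inequality, $W_{k+1}\le W_k$ whenever $k$ is large and $W_k<\varepsilon$. Since $W_k\to0$ along a subsequence, $W_k<\varepsilon$ for all large $k$. Then (7) contradicts Theorem 2. ∎

Combining the theorems with Lemma 2 gives the following result under the hypotheses of [5].

**Corollary 1.** *Assume A1–A4. If $M_k=O(1)$, every accumulation point $y$ satisfies (4), is Dini stationary under A0, and is critical in each of the cases (a)–(c). If $M_k=O(k)$, the same is true of at least one accumulation point.*

**Remark 1.** Theorem 2 of [5] is stated for $\|B_k\|\le c_7+c_8k$, and its proof sets $M_k=1+\max_{i\le k}\|B_i\|$. Our hypothesis includes this choice, as well as $M_k=\|B_k\|$. Since $\Delta_i\le\Delta_0$, it likewise covers the other growth condition of [5], $\|B_k\|\le c_5+c_6\sum_{i=1}^k\Delta_i$.

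Some restriction on $M_k$ itself is necessary. For $\Omega=[0,3]$, $f(x)=x$, $\varphi(x,s)=s$, $x_0=3$, $B_k=0$ and $M_k=2^k$, the steps $s_k=s_k^Q=-2^{-k}$ lead to the noncritical point $1$.

**Remark 2.** Powell's lemma allows the weaker condition $M_k\le\mu_k$, where $\mu_k>0$ is nondecreasing and $\sum1/\mu_k=\infty$. Theorem 2 extends to this case, still without the lemma. Replace the weight $k$ by $\mu_k$ in (6), in $\eta$ and in the record argument. Only the exclusion of $\eta>0$ needs a new proof.

If $\eta>0$, each late successful iteration lowers $f$ by at least $b/\mu_k$. The function

$$V(\mu,\Delta)=\frac1\mu\Big(1+\log\frac{\mu\Delta}{c_3\eta}\Big)$$

is positive and nonincreasing in $\mu$ where $\mu\Delta\ge c_3\eta$. Since $\mu_k\Delta_{k+1}\ge c_3\eta$, we have for large $k$

$$V(\mu_{k+1},\Delta_{k+1})-V(\mu_k,\Delta_k)\le\frac1{\mu_k}\log\frac{\Delta_{k+1}}{\Delta_k}\le\frac{\log c_3}{\mu_k}+\frac{\log(c_4/c_3)}{b}\big(f(x_k)-f(x_{k+1})\big).$$

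As $\log c_3<0$, summation gives $\sum1/\mu_k<\infty$, a contradiction.

It remains to show that A4′ cannot be replaced by A4 in either theorem.

**Example 1.** Let $e=(1,0)\in R^2$ and

$$\Omega=\{(z,h)\in R^2\times R:\ h\ge0,\ \|z\|\le1-h\},\qquad f(z,h)=-e^Tz-2h .$$

Put $d=(-e,1)$ and $C=(R^2\times\{0\})\cup\{td:t\ge0\}$, and define

$$\varphi(x,s)=\begin{cases}f(s),&s\in C,\\ 3\|s\|,&s\notin C.\end{cases}$$

The set $C$ is a closed cone, $f$ is linear, $f(s)\le3\|s\|$, and $\varphi$ does not depend on $x$. Hence A1–A4 hold, and A3 holds for arbitrary points and steps with no error term.

Take $B_k=0$, $M_k=1$, $s_k=s_k^Q$ and $x_0=(0,1,0)$. We claim that, for all $k$,

$$\Delta_k=\Delta_0,\qquad x_k=(z_k,0),\qquad z_k=(\cos\alpha_k,\sin\alpha_k),\qquad\alpha_k=\pi/2^{k+1}.$$

Assume this for some $k$. No step $td$ with $t>0$ is feasible at $x_k$, because

$$\|z_k-te\|^2=1-2t\cos\alpha_k+t^2>(1-t)^2 .$$

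Steps outside $C$ have $Q_k>0$. The remaining feasible steps are $s=(z-z_k,0)$ with $\|z\|\le1$, and for them

$$Q_k(s)=\tfrac12\|z-(z_k+e)\|^2-\tfrac12 .$$

The unique minimizer is $z=(z_k+e)/\|z_k+e\|=z_{k+1}$. It differs from $z_k$, so the minimum is negative. The corresponding step joins two points of $L_0$, so it has length at most $\Delta_0$ and equals $s_k^Q$. It satisfies (2) and has $r_k=1$, which proves the claim.

Thus $x_k\to\bar x=(e,0)$. But $\bar x+d=(0,0,1)\in\Omega$ and $\varphi(\bar x,d)=-1$, so the only accumulation point is not critical.

## References

[1] M.J.D. Powell, On the global convergence of trust region algorithms for unconstrained minimization, *Mathematical Programming*, **29** (1984), 297–303.

[2] Y. Yuan, Conditions for convergence of trust region algorithms for nonsmooth optimization, *Mathematical Programming*, **31** (1985), 220–228.

[3] L. Qi, J. Sun, A trust region algorithm for minimization of locally Lipschitzian functions, *Mathematical Programming*, **66** (1994), 25–43.

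[4] J.M. Martínez, A.C. Moretti, A trust region method for minimization of nonsmooth functions with linear constraints, *Mathematical Programming*, **76** (1997), 431–449.

[5] Y.F. Yang, D.H. Li, A trust region algorithm for constrained nonsmooth optimization problems, *Journal of Computational Mathematics*, **19** (2001), 357–364.

[6] J. Rieussec, F. Bastin, Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity, arXiv:2606.30202 (2026).

[7] M.N. Dao, H.M. Phan, L. Roberts, Projected proximal gradient trust-region algorithm for nonsmooth optimization, arXiv:2501.04889 (2025).

[8] Y. Diouane, M.L. Habiboullah, D. Orban, Complexity of trust-region methods in the presence of unbounded Hessian approximations, preprint (2024).

[9] C. Cartis, N.I.M. Gould, Ph.L. Toint, *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM, Philadelphia, 2022.

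[10] A.R. Conn, N.I.M. Gould, Ph.L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[11] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM Journal on Optimization*, **16** (2005), 531–547.
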